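# On Nonconvex Minimization along Unmodified Newton Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fully affine invariant search direction that is computed from the gradient and the Hessian at one point must be a Newton direction, and for nonconvex functions neither of its two signs need give descent. This paper asks what can be achieved with such directions by the choice of the step lengths alone. First, for every twice continuously differentiable function with bounded level sets and every starting point, a deterministic line search generates iterates with a stationary accumulation point. It uses steps of both signs and allows an arbitrarily small increase of the objective. The method is affine invariant as long as the Hessians at the iterates are nonsingular. Second, no black-box method that moves along Newton directions and keeps its iterates in a slightly enlarged initial level set has polynomial complexity. When derivative bounds, inverse tolerance and dimension are at most $\kappa$, the optimal worst-case number of evaluations lies between $\exp(\kappa^a)$ and $\exp(O(\kappa^4))$ for an absolute constant $a>0$ and all large $\kappa$. Steepest descent needs $O(\kappa^4)$ steps on the same problems.

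**Key words:** Affine invariance, Newton direction, nonmonotone line search, global convergence, lower complexity bound.

## 1 Introduction

For self-concordant convex functions, a suitable step length turns the Newton direction into an affine invariant method with a global complexity bound [13]. For nonconvex functions, Dai, Jarre, and Lieder [4] show that invariance can be incompatible with descent. In their indefinite example the only invariant direction is the Newton direction, and it is tangent to the level set. They also consider reversing the Newton step when it points uphill, and dismiss this because the angle condition fails. Their results concern a single step. They leave open whether a *sequence* of steps along invariant directions can always approach a stationary point, and whether polynomially many steps suffice.

Particular step length rules are known to fail. Newton's method with line search may converge to a nonstationary point [2, 12], even for strictly convex functions and with exact or Wolfe line searches [9]. Examples in which Newton's method is about as slow as steepest descent are given in [3]. Such examples do not exclude that other step lengths succeed. Positive results, in turn, rest on further assumptions. The global rates in [6, 10] are for convex functions whose Hessian varies slowly relative to itself. The convergence proof in [15] admits negative step lengths but uses an angle condition, and the analysis of affine normal descent in [14] uses an equivalent condition. The global Newton methods of [1, 16] also admit both signs. They follow a differential equation without controlling the objective, and the guarantee in [16] depends on a boundary condition.

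Both questions are answered here.

1. *Step lengths alone suffice for global convergence* (Theorem 3.1). Let $f$ be twice continuously differentiable, and let $\{x \mid f(x)\le f(x^{(0)})+\eta\}$ be bounded for some $\eta>0$. Then a backtracking rule along Newton directions stays in this set and drives the gradient to zero along a subsequence. No angle condition is imposed, and the Hessian may be indefinite or singular. If all stationary points are nondegenerate, the whole sequence converges superlinearly.

2. *Step lengths alone do not suffice for polynomial complexity* (Theorem 4.1). There are smooth functions with polynomially bounded derivatives for which every polygon of Newton steps inside the level set needs exponentially many steps to make the gradient small, even if $f$ is known in advance. If only the vertices must lie in the level set, the same bound holds for the number of evaluations of any deterministic or randomized black-box method. The dimension of these examples grows with the required accuracy.

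Several tools are borrowed. The perturbation by a small exponential in Section 3 is the classical device for proving maximum principles [5, Chapter 3]. Line searches that tolerate a summable increase appear in [11]. Section 4 exploits the fact, central to [1, 16], that the gradient keeps its direction along the continuous Newton flow. It also hides a solution at the end of a long path, as is done for fixed points in [7] and for local minimization in [8]. A long valley alone gives no lower bound here, because the gradient at its bottom is exponentially small. The main step is to shape the walls of the valley so that a large gradient component can be added which no Newton step removes.

Section 2 defines Newton paths and gives two examples. Section 3 proves global convergence, Section 4 proves the complexity bounds, and Section 5 concludes.

### 1.1 Notation

The Euclidean norm and the induced norms of matrices and tensors are denoted by $\|\cdot\|$. The starting point is $x^{(0)}\in\mathbb R^n$, and $\mathcal B_R$ is the closed ball of radius $R$ around it. When the point $x$ is clear, we write $g=\nabla f(x)$ and $H=D^2f(x)$. The orthogonal complement of $g$ is $g^\perp$.

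## 2 Newton paths and examples

**Assumption 2.1** *The function $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, $\eta>0$, and the level set*
$$\mathcal L:=\{x\mid f(x)\le f(x^{(0)})+\eta\}$$
*is bounded.*

**Definition 2.1** *Let $g\neq0$. A vector $s\ne0$ is a* Newton direction *at $x$ if*
$$Hs=\mu g \tag{1}$$
*for some $\mu\in\mathbb R$, called its multiplier. A* Newton path *is a sequence $x^{(k+1)}=x^{(k)}+\tau_ks^{(k)}$, where $\tau_k\in\mathbb R$ and $s^{(k)}$ is a Newton direction at $x^{(k)}$.*

For nonsingular $H$, the Newton directions are the nonzero multiples of the Newton step $-H^{-1}g$. For singular $H$, they are the nonzero null vectors of $H$ and the nonzero multiples of the solutions of $Hs=-g$, if there are any. A Newton direction thus always exists. The convergence theorem and the complexity bounds below hold no matter how it is selected.

Following [4], a rule $\mathcal R$ that assigns a vector to the data $(g,H)$ is *fully affine invariant* if
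$$\mathcal R(g,H)=A\,\mathcal R(cA^Tg,\;cA^THA)$$
for all nonsingular $A$ and all $c>0$. The symmetry arguments of [4, Section 3.3] extend to arbitrary Hessians:

**Proposition 2.1** *If $\mathcal R$ is fully affine invariant and $g\ne0$, then $\mathcal R(g,H)$ is zero or a Newton direction.*

**Proof.** If $A$ and $c$ leave the data unchanged, then $\mathcal R(g,H)$ is fixed by $A$. It suffices to find such a pair for which the fixed vectors of $A$ are the multiples of a Newton direction $s$.

Suppose that some Newton direction $s$ has $g^Ts\ne0$. By (1), $s^THx=0$ for $x\in g^\perp$. Take $c=1$, $As=s$, and $A=-I$ on $g^\perp$.

Otherwise $g$ is orthogonal to the null space of $H$. Hence $g=Hs$ for some $s$, and $s^THs=0$. Choose $v$ with $s^THv=1$, and add a multiple of $s$ to obtain $v^THv=0$. Take $c=1/4$, $As=s$, $Av=4v$, and $A=2I$ on $\{x\mid s^THx=v^THx=0\}$. □

Every line search method whose direction is given by such a rule therefore generates a Newton path.

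### 2.1 Examples

Neither $\eta>0$ nor the boundedness of $\mathcal L$ can be omitted from Assumption 2.1.

**E1.** Let $f(x)=x_1+x_1x_2+x_1^4+x_2^4$ and $x^{(0)}=0$. All level sets are bounded. At $x^{(0)}$ the gradient is $(1,0)^T$, the Hessian is nonsingular, and the Newton step is $(0,-1)^T$. Since $f(0,x_2)=x_2^4$, every nonzero step increases $f$.

**E2.** Let $f(x)=x_1h(x_2)+x_1^2$ with $h=2+\arctan$. This function is bounded below. On the axis $x_1=0$ the Hessian is nonsingular and the Newton step is $(0,-h/h')^T$. A Newton path that starts on this axis never leaves it, although $\partial f/\partial x_1>2-\pi/2$ there.

## 3 Existence of convergent Newton paths

### 3.1 A merit function

By (1), a Newton direction satisfies $s^THs=\mu\,g^Ts$. If it has a small slope and a bounded multiplier, it also has small curvature. Subtracting a suitable convex function from $f$ then creates negative curvature. For $\lambda,\delta>0$ let
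$$w(x):=\exp\left(\tfrac12\lambda^2\|x-x^{(0)}\|^2\right),\qquad \Psi:=f-\delta w. \tag{2}$$
The function $\Psi$ is used only to choose step lengths. The directions remain those of $f$.

**Proposition 3.1** *Let $s$ be a Newton direction of $f$ at $x$ with $\|s\|=1$, $|\mu|\le\lambda$, and $\nabla\Psi(x)^Ts\le0$. Let $0\le\tau\le1/\lambda$, and suppose that on the segment from $x$ to $x+\tau s$ the function $s^TD^2\Psi(\cdot)s$ differs from its value at $x$ by at most $\delta\lambda^2/4$. Then*
$$\Psi(x+\tau s)\le\Psi(x)-\tfrac14\delta\lambda^2\tau^2. \tag{3}$$

**Proof.** With $p:=\lambda^2(x-x^{(0)})^Ts$ we have $\nabla w^Ts=pw$ and $s^TD^2w\,s=(\lambda^2+p^2)w$ at $x$. Using (1), $w\ge1$, and $p^2-\mu p\ge-\lambda^2/4$,
$$s^TD^2\Psi\,s=\mu\nabla\Psi^Ts-\delta w\,(\lambda^2+p^2-\mu p)\le\mu\nabla\Psi^Ts-\tfrac34\delta\lambda^2 .$$
Taylor's formula gives
$$\Psi(x+\tau s)-\Psi(x)\le\tau\left(1+\tfrac12\tau\mu\right)\nabla\Psi^Ts-\tfrac38\delta\lambda^2\tau^2+\tfrac18\delta\lambda^2\tau^2,$$
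and the first term on the right is nonpositive. □

### 3.2 Global convergence

If $|\mu|>\lambda$, then $-s/\mu$ solves the Newton equation and is shorter than $1/\lambda$. This suggests increasing $\lambda$ in stages.

**Algorithm 3.1** Set $x:=x^{(0)}$. In stage $j=1,2,\dots$ let
$$\lambda:=2^j,\qquad \eta_j:=2^{-j-1}\eta,\qquad \delta:=\eta_j\exp\left(-\tfrac12\lambda^2(j+1)^2\right),$$
define $\Psi$ by (2), and repeat the following steps.

1. If $g=0$, stop. If $\|x-x^{(0)}\|>j$, end the stage.
2. Choose a Newton direction $s$ and divide it by its norm. If $\nabla\Psi(x)^Ts>0$, replace $s$ by $-s$. Let $\mu$ be the multiplier.
3. If $|\mu|>\lambda$, record $\hat x^{(j)}:=x$, replace $x$ by $x-s/\mu$ provided that this increases $f$ by at most $\eta_j$, and end the stage.
4. Otherwise replace $x$ by $x+\tau s$, where $\tau$ is the largest of the numbers $1,\frac12,\frac14,\dots$ that satisfies (3).

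**Theorem 3.1** *Under Assumption 2.1, Algorithm 3.1 generates a Newton path in $\mathcal L$. Unless it stops at a stationary point, the following statements hold.*

*(a) The function values converge, $\hat x^{(j)}$ is defined for all large $j$, and $\nabla f(\hat x^{(j)})\to0$.*

*(b) If the Hessian is nonsingular at some accumulation point $x^*$ of the points $\hat x^{(j)}$, then eventually all steps are full Newton steps, and the whole path converges superlinearly to $x^*$.*

**Proof.** The backtracking in Step 4 terminates by Proposition 3.1. In stage $j$, Step 4 decreases $\Psi$ and produces points in $\mathcal B_{j+1}$, where $0<\delta w\le\eta_j$. Any number of such steps therefore increases $f$ by at most $\eta_j$ in total. Step 3 adds at most $\eta_j$. Hence, if $x^{(k)}$ is an iterate of stage $j$,
$$f(x^{(l)})\le f(x^{(k)})+\sum_{i\ge j}2\eta_i=f(x^{(k)})+2^{1-j}\eta\qquad\text{for all } l\ge k. \tag{4}$$
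In particular, all iterates lie in the compact set $\mathcal L$.

In stage $j$, $D^2\Psi$ is uniformly continuous on $\mathcal B_{j+1}$. By Proposition 3.1 the accepted step lengths are bounded away from zero. Each execution of Step 4 thus decreases $\Psi$ by a fixed amount, and the stage is finite. Now (4) gives $\limsup f(x^{(k)})\le\liminf f(x^{(k)})$. Once $\mathcal L\subset\mathcal B_j$, stage $j$ ends in Step 3, and (1) yields
$$\|\nabla f(\hat x^{(j)})\|\le2^{-j}\max_{\mathcal L}\|D^2f\|.$$
This proves (a).

For (b), note that $\nabla f(x^*)=0$. In a small ball around $x^*$, the Newton step $d(x)$ satisfies $\|x+d(x)-x^*\|\le\frac14\|x-x^*\|$. In this ball $\|d(x)\|$ therefore lies between $\frac34\|x-x^*\|$ and $\frac54\|x-x^*\|$, and
$$\|d(x+d(x))\|\le\tfrac12\|d(x)\|,\qquad f(x+d(x))-f(x)\le C\|d(x)\|^2$$
for some constant $C$. Choose $j$ such that $\hat x^{(j)}$ lies in the ball, $\mathcal L\subset\mathcal B_j$, and $C4^{-j}\le\eta_j$. Since $\|d(\hat x^{(j)})\|<2^{-j}$, the full step is accepted, and the next Newton step is shorter than $2^{-j-1}$. By induction, every later stage consists of one full Newton step. Superlinear convergence is the classical local result for Newton's method. □

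The limit in (b) may be a saddle point.

### 3.3 Invariant step lengths

Algorithm 3.1 uses a scalar product, that is, a "frame" in the language of [4]. The path can supply this frame itself. In Step 2, choose the Newton step $-H^{-1}g$ whenever $H$ is nonsingular. Before normalizing the chosen vector, check whether it lies in the span of its predecessors. If it does not, append it to a list $v_1,v_2,\dots$. Declare the vectors of this list to be orthonormal.

**Corollary 3.1** *Theorem 3.1 remains valid with this scalar product. If the Hessians at the iterates are nonsingular, the method is fully affine invariant in the following sense: for nonsingular $A$ and $c>0$, the data $cf(A\,\cdot)$, $A^{-1}x^{(0)}$, $c\eta$ lead to the iterates $A^{-1}x^{(k)}$.*

**Proof.** The algorithm applies the scalar product only to linear combinations of $s$ and $x-x^{(0)}$. These lie in the span of the current list, and appending a vector does not change their scalar products. At most $n$ vectors are appended. Complete the final list to a basis of $\mathbb R^n$. In the coordinates of this basis the entire run is a run of Algorithm 3.1, so Theorem 3.1 applies.

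Under the transformation, Newton steps and hence the vectors $v_i$ are multiplied by $A^{-1}$. By induction all norms and multipliers are unchanged, while $f$, $\Psi$, $\delta$, and $\eta_j$ are multiplied by $c$. All tests have the same outcome. □

## 4 Nonexistence of short Newton paths

To count steps, we normalize $\eta=1$ and collect the remaining constants in one parameter.

**Definition 4.1** *For $\kappa\ge2$, the class $\mathcal F_\kappa$ consists of the three times continuously differentiable functions $f$ with*
$$\mathcal L=\{x\mid f(x)\le f(x^{(0)})+1\}\subset\mathcal B_4,\qquad \|D^lf\|\le\kappa\ \text{ on }\mathcal B_5\quad(l=1,2,3).$$
*A point with $\|\nabla f(x)\|\le1/\kappa$ is called* nearly stationary.

For $f\in\mathcal F_\kappa$, the steepest descent step $-g/\kappa$ decreases $f$ by at least $1/(2\kappa^3)$ at any point of $\mathcal L$ that is not nearly stationary. At most $8\kappa^4$ such steps are needed. For Newton paths there is also a bound that does not depend on $n$:

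**Proposition 4.1** *For $f\in\mathcal F_\kappa$, a nearly stationary point is reached in at most $\exp(41\kappa^4)$ steps by a Newton path whose segments lie in $\mathcal L$. Each step needs one gradient and one Hessian.*

**Proof.** Use (2) with $\lambda:=\kappa^2$ and $\delta:=\exp(-13\lambda^2)$, so that $\delta w\le1$ on $\mathcal B_5$. At a point of $\mathcal L$ that is not nearly stationary, every Newton direction of unit length has $|\mu|\le\lambda$. On $\mathcal B_5$, the third derivative of $w$ along a unit vector is $(3\lambda^2p+p^3)w$ with $|p|\le5\lambda^2$. That of $\Psi$ is therefore at most $141\lambda^6$ in absolute value.

Orient $s$ as in Proposition 3.1 and use the constant step length $\bar\tau:=\delta/(600\lambda^4)$. Then (3) holds for all $\tau\in[0,\bar\tau]$. By induction $f\le\Psi+1\le f(x^{(0)})+1$ on all segments. The total decrease of $\Psi$ is at most $4\kappa+1$, so the number of steps is at most
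$$\frac{4(4\kappa+1)}{\delta\lambda^2\bar\tau^2}\le10^7\kappa^{13}\exp(39\kappa^4)\le\exp(41\kappa^4). \qquad\square$$

A *black-box method* chooses points of $\mathbb R^n$ one after another, possibly at random. Its only access to $f$ is an *evaluation*, which returns the value and all derivatives at the chosen point. Its iterates are a subsequence of these points. The other points are unrestricted.

**Theorem 4.1** *There are absolute constants $a>0$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ there are a dimension $n\le\kappa$, a starting point, and a finite nonempty family $\mathcal G\subset\mathcal F_\kappa$ of $C^\infty$ functions such that:*

*(a) For $f\in\mathcal G$, no Newton path whose segments lie in $\mathcal L$ reaches a nearly stationary point within $\exp(\kappa^a)$ steps.*

*(b) Consider a black-box method whose iterates, for every $f\in\mathcal G$, lie in $\mathcal L$ and form a Newton path. Then for some $f\in\mathcal G$, with probability at least $1/2$, it produces no nearly stationary iterate within $\exp(\kappa^a)$ evaluations.*

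The functions are constructed in Sections 4.1–4.3, and the proof is completed in Section 4.4.

### 4.1 Hiding a gradient component

The following observation is a variant of Example E2.

**Note 4.1** *Let $P$ and $h$ be smooth near $\bar z\in\mathbb R^m$, with $\nabla P(\bar z)\ne0$. Suppose that $h=\varphi\circ\nabla P$ near $\bar z$, where $\varphi$ is smooth on $\mathbb R^m\setminus\{0\}$ and positively homogeneous of degree one. Let*
$$f(z,y_1,y_2):=P(z)+y_1\,(h(z)+y_2)+y_1^2+y_2^4. \tag{5}$$
*Then every Newton direction of $f$ at $(\bar z,0,0)$ has the form $(e,0,0)$.*

**Proof.** For $s=(e,e_1,e_2)$, equation (1) reads
$$D^2P\,e+e_1\nabla h=\mu\nabla P,\qquad \nabla h^Te+2e_1+e_2=\mu h,\qquad e_1=0.$$
Thus $D^2P\,e=\mu\nabla P$. Euler's identity gives $\nabla h^Te=\nabla\varphi^TD^2P\,e=\mu\nabla\varphi^T\nabla P=\mu h$. Hence $e_2=0$. □

On the subspace $y_1=y_2=0$ we have $\|\nabla f\|\ge|h|$. Below, $P$ describes a long valley in which $\|\nabla P\|$ grows by an exponential factor from the bottom to the rim. The task is to keep $h$ within polynomial bounds nevertheless. This is possible because $\varphi$ is allowed to depend on $\bar z$.

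### 4.2 A long tube

Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. For an integer $N\ge2$ let
$$K:=2^N,\qquad b:=2N+3,\qquad d:=b+1,\qquad \gamma:=\frac1{16\sqrt d}.$$
A quantity is called *moderate* if it is bounded by $N^C$ for an absolute constant $C$. Consider the closed curve
$$\beta(\theta):=\left(\frac{\cos2\pi j\theta}{2\pi j},\ \frac{\sin2\pi j\theta}{2\pi j}\right)_{j=1,\dots,d}\in\mathbb R^{2d},\qquad\|\beta'\|=\sqrt d .$$

**Note 4.2** *There is a smooth function $\Lambda(\theta,\nu)$ of $\theta\in\mathbb R$ and of unit vectors $\nu\in\mathbb R^{2d}$, with moderate derivatives of orders one to three, such that*
$$|\Lambda(\theta,\nu)-\theta|\le1,\qquad\text{and}\qquad \partial_\theta\Lambda(\theta,\nu)=0\ \text{ whenever }\ \nu^T\beta'(\theta)\ge-\gamma .$$

**Proof.** On $[0,1]$ the function $\nu^T\beta'$ has mean zero, mean square $1/2$, and modulus at most $\sqrt d$. Its negative part therefore has integral at least $1/(4\sqrt d)=4\gamma$. It follows that $\nu^T\beta'\le-2\gamma$ on a subset of measure at least $2\gamma/\sqrt d=1/(8d)$. Set
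$$\chi(\theta,\nu):=S\!\left(-\nu^T\beta'(\theta)/\gamma-1\right),\qquad \Lambda(\theta,\nu):=\int_0^\theta\chi(\cdot,\nu)\Big/\int_0^1\chi(\cdot,\nu).$$
The denominator is at least $1/(8d)$. Moreover, $\Lambda$ is nondecreasing in $\theta$, and $\Lambda-\theta$ has period one and vanishes at the integers. All claims follow. □

The tube follows $\beta$ for $4K$ turns, which are separated from each other by small shifts. Let $c_0,\dots,c_{4K}\in\{0,1\}^b$ be distinct words with $c_K=0$. The family $\mathcal G$ will contain one function for each such list. Define
$$c(\theta):=c_k+S(2(\theta-k)-1)\,(c_{k+1}-c_k)\qquad\text{for }k\le\theta\le k+1,\quad 0\le k<4K,$$
and $c(\theta):=c_{4K}$ for $\theta\ge4K$. Thus $c=c_k$ on $[k,k+\frac12]$. For $0<\theta<4K$ and $\xi=(\xi_0,\bar\xi)=(\xi_0,\xi_1,\dots,\xi_{2b})$ with $\|\xi\|<\alpha/2$, let
$$Z(\theta,\xi):=\beta(\theta)+\Big(\xi_0\cos2\pi\theta,\ \ \xi_0\sin2\pi\theta,\ \ \alpha\big(c(\theta),\,c(\theta+\tfrac12)\big)+\bar\xi\Big).$$
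Here $\alpha:=\alpha_0/d$, and the absolute constant $\alpha_0>0$ is so small that $\alpha\le\gamma$ and
$$\|X-\beta'\|\le\gamma/2,\qquad\text{where }X:=\partial_\theta Z. \tag{6}$$
This is possible because $\|X-\beta'\|\le\pi\alpha+2\alpha\sqrt d\,\max S'$. Let $T$ be the image of $Z$.

The map $Z$ is inverted by the following *decoding*. The first two coordinates of $z=Z(\theta,\xi)$ are $(\frac1{2\pi}+\xi_0)(\cos2\pi\theta,\sin2\pi\theta)$. They determine $\xi_0$ and the number $\theta_0\in[-\frac12,\frac12)$ for which $k:=\theta-\theta_0$ is an integer. Split the last $2b$ coordinates of $(z-\beta(\theta_0))/\alpha$ into two blocks of length $b$. Take the first block if $\theta_0\ge0$ and the second otherwise, and round it to the nearest word. The result is $c_k$. This determines $k$, and then $\theta$ and $\xi$.

Hence $T$ is open, and $\theta$ and $\xi$ are smooth functions of $z\in T$. Their derivatives of orders one to four are moderate, since $2\pi\theta$ is locally a polar angle at a radius bounded away from zero, and $\beta$ and $c$ have moderate derivatives. With the third unit vector $\mathbf e_3$ we have $\nabla\xi_1=\mathbf e_3-X_3\nabla\theta$, where $|X_3|\le\frac32$. Therefore
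$$\|\nabla\theta\|\le2,\qquad\|\nabla\xi_1\|\le4,\qquad(\nabla\theta)_3=0,\qquad(\nabla\xi_1)_3=1. \tag{7}$$

### 4.3 The walls of the tube

Let $r:=\alpha/(2\sqrt{N+5})$ and $F(t):=S(t-2)\,2^t$. On $T$ define
$$\rho:=\frac{\|\xi\|^2}{r^2},\qquad\sigma:=\theta-\rho,\qquad t:=\rho+\frac{\sin2\pi\sigma}{2\pi}+\xi_1\cos\pi\sigma,\qquad P_0:=\frac{\theta+F(t)}K .$$
Then $0\le\rho<N+5$ and $|t-\rho|<\frac14$. Along the axis of the tube, $P_0$ changes by $1/K$ per turn. Away from the axis it rises roughly like $2^\rho/K$, in terraces that are tilted alternately in the directions $\pm\xi_1$.

Let $G:=K\nabla P_0$, and write $F'$ for $F'(t)\ge0$. Since $\nabla\rho=\nabla\theta-\nabla\sigma$,
$$G=(1+F')\nabla\theta+F'\cos(\pi\sigma)\nabla\xi_1-F'B\,\nabla\sigma,\qquad B:=1-\cos2\pi\sigma+\pi\xi_1\sin\pi\sigma. \tag{8}$$

**Proposition 4.2** *On $T$ we have $\|G\|\ge2^\rho/(64\sqrt d)$, and $\nu:=G/\|G\|$ has the following properties.*

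*(i) $\nu^T\beta'(\theta)>-\gamma$.*

*(ii) If $\rho\ge4$ and $\sigma$ is an integer, then $(-1)^\sigma\nu_3\ge\frac18$.*

**Proof.** We first show that
$$F'B\le\tfrac r2\,(\|G\|+F'). \tag{9}$$
We may assume $F'B>0$. Then $t>2$, so $\rho>1$ and $\|\xi\|>r$. The vector $Y:=(\partial_\xi Z)\,\xi/\|\xi\|$ has length one and satisfies
$$Y^T\nabla\theta=0,\qquad|Y^T\nabla\xi_1|\le1,\qquad Y^T\nabla\sigma=-2\|\xi\|/r^2\le-2/r .$$
By (8), $\|G\|\ge Y^TG\ge-F'+2F'B/r$, which is (9).

Next, $X^T\nabla\theta=X^T\nabla\sigma=1$ and $X^T\nabla\xi_1=0$, so $X^TG=1+F'-F'B$. Together with (6), (9), and $r\le\gamma\le1$, this gives
$$G^T\beta'(\theta)\ge\tfrac12(1+F')-\gamma\|G\|.$$
Hence $G\neq0$, and (i) holds. The same inequality shows that $\|G\|\ge(1+F')/(4\sqrt d)$. Since $1+F'\ge2^t/8\ge2^\rho/16$, the lower bound follows.

In case (ii) we have $B=0$ and $t>3$, so $F'\ge1$. By (7) and (8), $G_3=(-1)^\sigma F'$ and $\|G\|\le2(1+F')+4F'\le8F'$. □

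These two properties confine every curve on which $\nu$ is constant. By (i), such a curve cannot complete a turn of the tube. By (ii), it cannot cross both an even and an odd terrace in the region $\rho\ge4$. So $\rho=\theta-\sigma$ varies only by a bounded amount along it. The next proposition turns this into a formula for $h$.

**Proposition 4.3** *There is a smooth function $h_0:T\to(0,1]$ such that $1/h_0$ and the derivatives of $h_0$ up to order three are moderate, and such that $P_0$ and $h_0$ satisfy the assumptions of Note 4.1 at every point of $T$.*

**Proof.** Let $\psi_1(\nu):=S(8\nu_3+\frac12)$ and $\psi_0:=1-\psi_1$. For $i=0,1$ let $J_i$ be the largest integer with $J_i\le\sigma$ and $J_i\equiv i \pmod 2$. Let $E(u):=1+F(u-5)$, and set
$$h_1:=\|G\|\sum_{i=0}^1\frac{\psi_i(\nu)}{E\big(\Lambda(\theta,\nu)-J_i\big)} . \tag{10}$$
Since $\Lambda-J_i=\rho+(\Lambda-\theta)+(\sigma-J_i)$, we have
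$$\rho-1\le\Lambda-J_i<\rho+3. \tag{11}$$

Fix $\bar z\in T$. If $\rho(\bar z)<4$, then both denominators in (10) equal one near $\bar z$, and $h_1=K\|\nabla P_0\|$ there.

Now let $\rho(\bar z)\ge4$. If $J_i$ is not constant near $\bar z$, then $\sigma(\bar z)$ is an integer congruent to $i$. In that case Proposition 4.2(ii) shows that $\psi_i(\nu)$ vanishes near $\bar z$. Thus $J_i$ may be replaced by the constant $J_i(\bar z)$ in (10). By Proposition 4.2(i) and Note 4.2, $\Lambda$ does not depend on $\theta$ near $(\theta(\bar z),\nu(\bar z))$. Thus $\theta$ may be replaced by the constant $\theta(\bar z)$. After these replacements, (10) is a smooth function of $\nabla P_0$ alone, positively homogeneous of degree one. In particular, $h_1$ is smooth.

It remains to bound $h_1$. The derivatives of $\theta$ and $t$ of orders one to four are moderate, and $|F^{(l)}(t)|=O(2^\rho)$ for $l\le4$. Hence $G$ and its derivatives up to order three are bounded by $2^\rho$ times a moderate quantity. By the lower bound in Proposition 4.2, the same holds for $\|G\|$, and the derivatives of $\nu$ up to order three are moderate. By (11), the denominators in (10) lie between two absolute positive multiples of $2^\rho$, and the first three derivatives of $E$ at these arguments are $O(2^\rho)$. The factors $2^\rho$ cancel in the quotient. So $h_1$, $1/h_1$, and the derivatives of $h_1$ up to order three are moderate. Take $h_0:=h_1/\sup_Th_1$. □

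### 4.4 Proof of Theorem 4.1

*The functions.* The cutoff function
$$\zeta:=S(\theta-1)\,S(3K+1-\theta)\,S(N+4-\rho)$$
has compact support in $T$. It equals one on the open set
$$U:=\{z\in T\mid 2<\theta<3K,\ \rho<N+3\}.$$
Let $P:=\zeta P_0+4(1-\zeta)$ and $h:=\zeta h_0$ on $T$, and let $P:=4$ and $h:=0$ elsewhere. Define $f$ by (5) in dimension $n=2d+2=4N+10$. The starting point is
$$x^{(0)}:=(Z(K,0),0,0)=(\beta(0),0,0).$$
It does not depend on the list of words, and $f(x^{(0)})=1$.

Since $0\le h\le1$, we have $\frac14(h+y_2)^2\le\frac34+\frac14y_2^4$. Therefore
$$f\ge P+\left(y_1+\tfrac12(h+y_2)\right)^2+\tfrac34y_2^4-\tfrac34 .$$
As $P\ge0$, the points of $\mathcal L=\{f\le2\}$ satisfy $z\in T$, $|y_2|\le\frac32$, and $|y_1|\le3$. The diameter of $T$ is less than one, so $\mathcal L\subset\mathcal B_4$. By the estimates in the proof of Proposition 4.3 and by $2^\rho\le32K$, the derivatives of $f$ up to order three are moderate on $\mathcal B_5$.

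Hence there is an absolute constant $C$ such that $\kappa\ge N^C$ implies $n\le\kappa$, $f\in\mathcal F_\kappa$, and $h>1/\kappa$ on $U$. Given $\kappa$, take $N:=\lfloor\kappa^{1/C}\rfloor$ and $a:=1/(2C)$. For large $\kappa$ we then have $N\ge2$ and $K/2\ge\exp(\kappa^a)$.

*The path must traverse the tube.* Let $(z,0,0)$ be an iterate with $z\in U$. It is not nearly stationary, because $\|\nabla f\|\ge h>1/\kappa$. By Note 4.1, the next iterate has the form $(z^+,0,0)$. If it lies in $\mathcal L$, then $P(z^+)\le2$. This forces $z^+\in T$ and $P_0(z^+)\le2$, hence $\theta(z^+)\le2K$ and $\rho(z^+)<N+2$. So either $z^+\in U$ or $\theta(z^+)\le2$. We conclude:

(∗) A Newton path with iterates in $\mathcal L$ remains in $U\times\{(0,0)\}$, and contains no nearly stationary point, until it reaches a point $(z,0,0)$ with $z\in T$ and $\theta(z)\le2$.

*Part (a).* A segment in $\mathcal L$ with $y_1=y_2=0$ lies in $T\times\{(0,0)\}$. Its projection to the first two coordinates avoids the origin, so the polar angle changes by less than $\pi$ along it. Each step thus changes $\theta$ by less than $\frac12$. Starting from $\theta=K$, the first $K$ steps keep $\theta>K/2\ge2$. Now (a) follows from (∗).

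*Part (b).* Choose the list of words uniformly at random, subject to distinctness and $c_K=0$. The decoding of Section 4.2 can be applied to the $z$-part of any evaluation point without knowledge of the list. (Break ties arbitrarily. If the first two coordinates vanish, then $z\notin T$.) It returns a word, and if $z\in T$, this word is $c_k$ with $|\theta(z)-k|\le\frac12$.

Suppose that the method is told whether this word occurs in the list, and if so, its index and its neighbors in the list. This information determines whether $z\in T$, and it determines the value and all derivatives of $f$ at the point. It therefore suffices to consider methods that receive this information.

Initially only $c_K$ has been revealed. Call an evaluation *lucky* if its word occurs in the list but has not been revealed. Consider one of the first $K/2$ evaluations, and condition on a history without lucky evaluations. At most $K+1$ words have been revealed or excluded. The at most $4K$ unrevealed words of the list are uniformly distributed among the remaining words, of which there are at least $2^b-K-1\ge4K^2$. The evaluation is thus lucky with probability at most $1/K$. With probability at least $1/2$, none of the first $K/2$ evaluations is lucky.

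In that event each evaluation lowers the smallest revealed index by at most one. If the $q$-th evaluation point has $z\in T$ and $q\le K/2$, then $\theta(z)\ge K-q+\frac12>2$. By (∗), no iterate among these points is nearly stationary. This holds with probability at least $1/2$ on average over $\mathcal G$, and hence for some $f\in\mathcal G$. □

The invariant subspace in Note 4.1 may look like a coincidence that a small perturbation would destroy. The bound in part (a) survives such perturbations.

**Corollary 4.1** *For $f\in\mathcal G$ there is $\epsilon>0$ with the following property. Statement (a) of Theorem 4.1 holds for every starting point within distance $\epsilon$ of $x^{(0)}$ and every twice continuously differentiable function within distance $\epsilon$ of $f$ in $C^2(\mathcal B_5)$, where $\mathcal L$ refers to the perturbed data.*

**Proof.** Otherwise there are counterexamples with $\epsilon\to0$. Since $f>f(x^{(0)})+1$ on the boundary of $\mathcal B_5$, their polygons eventually lie in $\mathcal B_5$. Pass to a subsequence in which the number of steps is constant and the iterates and unit directions converge. The limiting segments lie in the level set of $f$.

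Suppose that the limiting points up to index $k$ form a Newton path of $f$. By Theorem 4.1(a), the gradient at the $k$-th point is nonzero. The multipliers in (1) are then bounded, so the next limiting direction is a Newton direction of $f$. By induction the whole limit is a Newton path. It ends at a nearly stationary point, contradicting Theorem 4.1(a). □

In particular, the bound in (a) holds for some polynomials whose Hessian is nonsingular almost everywhere, from an open set of starting points.

## 5 Conclusion

The lack of affine invariant descent directions does not prevent global convergence. On a bounded level set, Newton directions and an arbitrarily small increase of the objective are enough to approach a stationary point. What is lost is polynomial complexity: as long as the iterates stay in the level set, no black-box choice of step lengths can replace a modification of the direction.

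The lower bound does not cover iterates that leave the level set, or directions that use higher derivatives or information from earlier iterates. The exact exponent between $\kappa^a$ and $\kappa^4$ and the complexity in fixed dimension remain open.
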